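# Worst-case complexity of inexact proximal Newton methods for self-concordant functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study proximal Newton methods for the sum of a self-concordant function and a closed convex function, with subproblems solved to a relative residual of $1-\theta$. The known analysis of this criterion gives $O(\Delta/\theta^2)$ subproblems in the global phase, where $\Delta$ is the initial optimality gap, and local convergence of unit steps if $\theta>1/2$. We give a method that rescales and shifts the subproblems. For every $\theta\in(0,1]$ it reaches accuracy $\delta$ after
$$O\Big(\theta^{-1/2}\big(\min\{1+\Delta,\ \sqrt{1+\Delta+D}\,\}+\log(1/\delta)\big)\Big)$$
subproblems, where $D$ is the Bregman distance between the solution and the starting point. For $\theta\le0.9$ we prove matching lower bounds, both for problems with bounded $\Delta$ and for problems with bounded $\Delta+D$. They hold in high dimension for all deterministic methods that know the smooth term and access the other term only through such subproblems and function values. The hard problems are built from second-order cone barriers, quadratic functions, and affine constraints.

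**Keywords** Proximal Newton method, self-concordance, relative error, path following, lower complexity bounds

## 1 Introduction

Proximal Newton methods apply to composite problems
$$\text{minimize}\quad f(x)=g(x)+h(x),\tag{1}$$
in which $g$ is smooth and convex, and $h$ is closed and convex. They are based on the step
$$v(x)=\arg\min_v\Big(\nabla g(x)^Tv+\tfrac12v^T\nabla^2g(x)v+h(x+v)\Big).\tag{2}$$
Throughout the paper, $g$ is self-concordant, the minimum $f^\star$ is attained at $x^\star$, and a point $x^\circ\in\operatorname{dom}f$ is given. We measure the quality of $x^\circ$ by
$$\Delta=f(x^\circ)-f^\star,\qquad D=g(x^\star)-g(x^\circ)-\nabla g(x^\circ)^T(x^\star-x^\circ).\tag{3}$$

Tran-Dinh, Kyrillidis, and Cevher [16] analyzed this problem with exact steps. Since (2) normally requires an iterative solver, Li, Andersen, and Vandenberghe [6] accept any $v$ for which there is a residual
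$$r\in\nabla g(x)+\nabla^2g(x)v+\partial h(x+v),\qquad \|\nabla^2g(x)^{-1/2}r\|\le(1-\theta)\|\nabla^2g(x)^{1/2}v\|.\tag{4}$$
Their global result [6, theorem 3] bounds the number of damped steps by $O(\Delta/\theta^2)$. Their local result [6, theorem 2] gives the asymptotic factor $(1-\theta)/\theta$ for unit steps. This factor is attained for $g(x)=x^2/2$, $h=0$, $v=-x/\theta$, so unit steps need not converge when $\theta\le1/2$.

We ask how many subproblems of this accuracy are needed to solve (1). A *call* to the subproblem solver consists of a matrix $M=a\nabla^2g(x)$, with $a>0$ and $x\in\operatorname{dom}g$, and two vectors $z$, $c$. The solver returns any pair $(y,w)$ that satisfies
$$w\in\partial h(y),\qquad \|M^{-1/2}(c+M(y-z)+w)\|\le(1-\theta)\|M^{1/2}(y-z)\|.\tag{5}$$
For $a=1$, $z=x$, $c=\nabla g(x)$, this is (4). Other calls apply the same test to a shifted subproblem with the same condition number.

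Small values of $\theta$ describe cheap solvers. Suppose $M$ has extreme eigenvalues $m_1\le m_2$. One proximal gradient step from $z$ with stepsize $t=(m_1+m_2)/(2m_1m_2)$ has residual $(M-I/t)(y-z)$. It therefore satisfies (5) with $\theta=2m_1/(m_1+m_2)$.

Define
$$\lambda=\sqrt{\theta(2-\theta)},\qquad \rho=\sqrt{\frac{1-\lambda}{1+\lambda}}=\frac{1-\theta}{1+\lambda},\qquad L=1+\log\Big(1+\frac{D}{1+\Delta}\Big).\tag{6}$$
Note that $\log(1/\rho)=\operatorname{artanh}\lambda\ge\sqrt\theta$. For all $\theta\in(0,1]$ and $\delta\in(0,1/4]$, our method finds $x$ with $f(x)-f^\star\le\delta$ in at most
$$\frac{\log(1/\delta)}{2\log(1/\rho)}+\frac{C}{\sqrt\theta}\Big(\sqrt{(1+\Delta)L}+\log\log(1/\delta)\Big)\tag{7}$$
calls. Here $C$ is an absolute constant, and the first term is zero if $\theta=1$. The method does not need to know $\Delta$ or $D$. We will see that $L\le\Delta+3$, so (7) reduces the factor $\theta^{-2}$ of [6] to $\theta^{-1/2}$ on every problem.

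The main result, theorem 8, is that (7) has the optimal order on two problem classes. For $\theta\le0.9$, $\Gamma\ge1000$, and $\delta\le1/16$, the worst-case number of calls of the best deterministic method, over all dimensions, is
$$\Theta\Big(\frac{\Gamma+\log(1/\delta)}{\sqrt\theta}\Big)\ \text{ if }\Delta\le\Gamma,\qquad\quad \Theta\Big(\frac{\sqrt\Gamma+\log(1/\delta)}{\sqrt\theta}\Big)\ \text{ if }\Delta+D\le\Gamma .$$
Thus the cost of inexactness and the cost of a poor starting point multiply, even when $g$ is known explicitly.

The closest results on the dependence on $\Delta$ are due to Dvurechensky and Nesterov [4]. For $h=0$ and exact steps, they show that path following needs $O(\sqrt\Delta)$ iterations, up to the square root of a logarithmic term that involves the diameter of a sublevel set. Proximal path-following and homotopy methods are studied in [15, 17] under further assumptions, such as the barrier property. An extension of path following to (1) is raised as a question in [6].

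The dependence on relative errors has been studied mostly in a fixed norm, following Solodov and Svaiter [14] and Monteiro and Svaiter [7]. For strongly convex problems whose smooth term has a Lipschitz gradient, Barré, Taylor, and Bach [1] obtain a linear rate $1-c\sqrt\theta$, with $c$ depending on the condition number. The order $\theta^{-1/2}$ is therefore not new for a single quadratic model, and our upper bound builds on both lines of work.

Our lower bounds use a resisting oracle in the sense of Nemirovski and Yudin [8]; see [13] for first-order bounds with affine constraints. Unlike the bounds derived from Riemannian distance in [12], they do not restrict the length of the steps. We know of no earlier lower bound in which $\theta^{-1/2}$ multiplies a power of $\Delta$.

Section 2 shows how inaccurate steps can be combined into an accurate one. Local convergence is treated in section 3 and global convergence in section 4. Section 5 contains the lower bounds.

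## 2 Inexact proximal Newton steps

### 2.1 Self-concordance

As in [6], $g$ is closed and convex with open domain, and three times continuously differentiable with a positive definite Hessian. It satisfies $|D^3g(x)[v,v,v]|\le2\|v\|_x^3$, where $\|v\|_x=(v^T\nabla^2g(x)v)^{1/2}$. We write $\|\cdot\|_x^*$ for the dual norm, and
$$B(y,x)=g(y)-g(x)-\nabla g(x)^T(y-x),\quad \omega(u)=u-\log(1+u),\quad \omega^*(u)=-u-\log(1-u).$$
We use the following standard facts, in which $x\in\operatorname{dom}g$ and $R=\|y-x\|_x$.

- *Hessian* [11, theorem 2.1.1]. If $R<1$, then $y\in\operatorname{dom}g$ and
$$(1-R)^2\nabla^2g(x)\preceq\nabla^2g(y)\preceq(1-R)^{-2}\nabla^2g(x).\tag{8}$$
- *Gradient* [10, lemma 1]. If $R<1$, then
$$\|\nabla g(y)-\nabla g(x)-\nabla^2g(x)(y-x)\|_x^*\le R^2/(1-R).\tag{9}$$
- *Function value* [9, theorems 4.1.7 and 4.1.8]. For $y\in\operatorname{dom}g$,
$$\omega(R)\le B(y,x)\le\omega^*(R),\tag{10}$$
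where the upper bound requires $R<1$.

For $u\ge0$, with $u<1$ wherever $\omega^*$ appears,
$$\omega(u)\ge\frac{u^2}{2(1+u)},\qquad \omega^*(u)\le\frac{u^2}{2(1-u)},\qquad \inf_{t\ge0}\,(\omega(t)-ut)=-\omega^*(u).\tag{11}$$
Since $-\nabla g(x^\star)\in\partial h(x^\star)$, we also have
$$f(x)-f^\star\ge B(x,x^\star)\ge\omega(\|x-x^\star\|_{x^\star}).\tag{12}$$

**Lemma 1** *The quantity $L$ in (6) satisfies $L\le\Delta+3$ and $(1+\Delta)L\le1+\Delta+D$.*

*Proof* The second inequality follows from $\log(1+u)\le u$. For the first, assume $x^\circ\ne x^\star$, and let $\psi(t)=g(x^\circ+t(x^\star-x^\circ))$ and $R=\psi''(0)^{1/2}$. Then $D=\int_0^1(1-t)\psi''(t)\,dt$, and $\Delta\ge\int_0^1t\psi''(t)\,dt$ by (12).

By self-concordance, $(\psi'')^{-1/2}$ is 1-Lipschitz. Hence $\psi''(t)\ge R^2/(1+tR)^2$, and integration gives $\Delta\ge\log(1+R)-1$. Also $\psi''(t)\le4R^2$ for $t\le t_0=1/(2+2R)$. Therefore
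$$D\le4R^2t_0+\Delta/t_0\le2(1+R)(1+\Delta)\le2e^{1+\Delta}(1+\Delta),$$
and $L\le1+\log(1+2e^{1+\Delta})\le\Delta+3$. □

### 2.2 Averaged steps

The following algorithm makes several calls for one quadratic model of $g$. Apart from the calls, it uses products with the Hessian and its inverse, which are already needed to check (4).

**Algorithm 2.1.** *Averaged proximal Newton step.*

Input: $x\in\operatorname{dom}g$ and an integer $K\ge1$. Set $H=\nabla^2g(x)$ and $z_0=x$.

Repeat for $k=0,\ldots,K-1$:

1. Call the solver with $M=H/\lambda$, $z=z_k$, $c=\nabla g(x)+H(z_k-x)$. Let $(y_k,w_k)$ be the answer.
2. Set $u_k=x-H^{-1}(\nabla g(x)+w_k)$ and $z_{k+1}=\rho^2z_k+(1-\rho^2)(y_k+u_k)/2$.

Return $z_K$ and $v=\sum_k\pi_ky_k-x$, where $\pi_k=(1-\rho^2)\rho^{2(K-1-k)}/(1-\rho^{2K})$.

The weights $\pi_k$ sum to one (with $0^0=1$). We write $w\in\partial_\varepsilon h(y)$ if $h(p)\ge h(y)+w^T(p-y)-\varepsilon$ for all $p$. The next proof passes from subgradients to an $\varepsilon$-subgradient at an average by the well-known transportation formula; see [3].

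**Theorem 1** *Let $\eta=\rho^K$. The output of algorithm 2.1 satisfies $x+v\in\operatorname{dom}h$ and*
$$\|z_K-x-v(x)\|_x\le\eta\|v(x)\|_x,\qquad \|v\|_x\le\frac{1+\eta}{1-\eta}\|v(x)\|_x.\tag{13}$$
*Moreover, there exist $r$ and $\varepsilon\ge0$ with*
$$r\in\nabla g(x)+Hv+\partial_\varepsilon h(x+v),\qquad (\|r\|_x^*)^2+4\varepsilon\le\Big(\frac{2\eta}{1-\eta}\Big)^2\|v\|_x^2.\tag{14}$$

*Proof* In this proof, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product defined by $H$. Put $d=y_k-z_k$ and $d'=u_k-z_k$. The residual in call $k$ is $H(d/\lambda-d')$, so (5) reads $\|d-\lambda d'\|\le(1-\theta)\|d\|$. Since $\lambda^2=1-(1-\theta)^2$, squaring gives
$$\lambda(\|d\|^2+\|d'\|^2)\le2\langle d,d'\rangle .$$
This is equivalent to $\|d-d'\|\le\rho\|d+d'\|$. In terms of $m_k=(y_k+u_k)/2$,
$$\|y_k-m_k\|\le\rho\|m_k-z_k\|.\tag{15}$$
For every $p$ we have $\langle y_k-p,u_k-p\rangle=\|m_k-p\|^2-\|y_k-m_k\|^2$. Hence
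$$\begin{aligned}\|z_{k+1}-p\|^2&=\rho^2\|z_k-p\|^2+(1-\rho^2)\big(\|m_k-p\|^2-\rho^2\|m_k-z_k\|^2\big)\\&\le\rho^2\|z_k-p\|^2+(1-\rho^2)\langle y_k-p,u_k-p\rangle,\end{aligned}$$
and by induction
$$\|z_K-p\|^2\le\eta^2\|x-p\|^2+(1-\eta^2)\sum_k\pi_k\langle y_k-p,u_k-p\rangle.\tag{16}$$

First take $p=x+v(x)$. The vector $w=-\nabla g(x)-Hv(x)$ is in $\partial h(p)$, and $\langle y_k-p,u_k-p\rangle=-(y_k-p)^T(w_k-w)\le0$ by monotonicity. This proves the first inequality in (13).

Next let $\bar y,\bar w,\bar u,\bar m$ be the averages with weights $\pi_k$, and put $\varepsilon=\sum_k\pi_k(y_k-\bar y)^T(w_k-\bar w)$. Averaging the subgradient inequalities gives, for all $p$,
$$h(p)\ge\sum_k\pi_k\big(h(y_k)+w_k^T(p-y_k)\big)\ge h(\bar y)+\bar w^T(p-\bar y)-\varepsilon.$$
So $\bar w\in\partial_\varepsilon h(\bar y)$, and the choice $p=\bar y$ shows that $\varepsilon\ge0$.

Now take $p=x$ in (16). We have $z_K-x=(1-\eta^2)(\bar m-x)$, and the sum in (16) equals $\|\bar m-x\|^2-\|\bar y-\bar m\|^2-\varepsilon$. Therefore
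$$\|\bar y-\bar m\|^2+\varepsilon\le\eta^2\|\bar m-x\|^2 .$$
In particular, $(1-\eta)\|\bar m-x\|\le\|v\|\le(1+\eta)\|\bar m-x\|$. The vector $r=\nabla g(x)+Hv+\bar w=2H(\bar y-\bar m)$ thus satisfies (14). Finally, $(1-\eta^2)\|\bar m-x\|=\|z_K-x\|\le(1+\eta)\|v(x)\|$, which gives the second inequality in (13). □

### 2.3 Accurate steps

Let $K_0$ be the smallest positive integer with $\rho^{K_0}\le1/21$. Then $K_0\le5/\sqrt\theta$. We call the vector $v$ computed with $K=K_0$ an *accurate step*. It satisfies
$$(\|r\|_x^*)^2+4\varepsilon\le0.01\|v\|_x^2,\qquad\|v\|_x\le1.1\|v(x)\|_x .$$
The next lemma adapts the proofs of [6, theorems 1 and 3] to $\varepsilon$-subgradients.

**Lemma 2** *Let $v$ be an accurate step at $x\in\operatorname{dom}g$.*

*(a) If $x\in\operatorname{dom}f$ and $\alpha=0.9/(1+0.9\|v\|_x)$, then $f(x+\alpha v)\le f(x)-\omega(0.9\|v\|_x)$.*

*(b) If $\|v\|_x\le1/4$, then $f(x+v)\le f(x)$ and $f(x+v)-f^\star\le\|v\|_x^2$.*

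*Proof* Write $R=\|v\|_x$. We have $\|r\|_x^*\le0.1R$ and
$$\varepsilon\le\tfrac14(0.1R-\|r\|_x^*)(0.1R+\|r\|_x^*)\le(0.1R-\|r\|_x^*)R .$$
Hence $r^Tv+\varepsilon\le0.1R^2$. Let $w=r-\nabla g(x)-Hv\in\partial_\varepsilon h(x+v)$. For $\alpha\in[0,1]$, convexity gives $h(x+\alpha v)\le h(x)+\alpha(w^Tv+\varepsilon)$. If also $\alpha R<1$, adding the upper bound in (10) gives
$$f(x+\alpha v)\le f(x)-0.9\alpha R^2+\omega^*(\alpha R).$$
The stepsize in (a) makes the right-hand side equal to $f(x)-\omega(0.9R)$. The choice $\alpha=1$ and (11) give the first claim in (b).

For the second claim, combine both bounds in (10) with the $\varepsilon$-subgradient inequality. For all $y\in\operatorname{dom}f$,
$$\begin{aligned}f(y)-f(x+v)&\ge(r-Hv)^T(y-x-v)-\varepsilon+\omega(\|y-x\|_x)-\omega^*(R)\\&\ge0.9R^2-1.1R\|y-x\|_x+\omega(\|y-x\|_x)-\omega^*(R)\\&\ge0.9R^2-\omega^*(1.1R)-\omega^*(R).\end{aligned}$$
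By (11), the last expression is at least $-R^2$ when $R\le1/4$. □

## 3 Local convergence

The following theorem corresponds to [6, theorem 2]. With $K=1$ it gives a method that makes one call per iteration and converges locally, with asymptotic factor at most $\rho$, for every $\theta>0$.

**Theorem 2 (Local contraction)** *If $\nu=\|x-x^\star\|_{x^\star}\le0.1$, then the point $z_K$ computed by algorithm 2.1 is in $\operatorname{dom}g$, and*
$$\|z_K-x^\star\|_{x^\star}\le\rho^K\nu+6\nu^2.\tag{17}$$

*Proof* By (8), $R=\|x-x^\star\|_x\le\nu/(1-\nu)$. Let $y=x+v(x)$. Monotonicity of $\partial h$ at $y$ and $x^\star$ gives
$$\|y-x^\star\|_x^2\le\big(\nabla g(x^\star)-\nabla g(x)-H(x^\star-x)\big)^T(y-x^\star).$$
From (9) and the triangle inequality,
$$\|y-x^\star\|_x\le\frac{R^2}{1-R}\le\frac{\nu^2}{(1-\nu)(1-2\nu)},\qquad\|v(x)\|_x\le\frac R{1-R}\le\frac{\nu}{1-2\nu}.\tag{18}$$
We combine this with (13) and change norms by (8):
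$$\|z_K-x^\star\|_{x^\star}\le\frac{\rho^K\nu}{(1-\nu)(1-2\nu)}+\frac{\nu^2}{(1-\nu)^2(1-2\nu)}\le\rho^K\nu(1+4\nu)+2\nu^2 .$$
This proves (17). The bound is less than one, so $z_K\in\operatorname{dom}g$. □

For $\theta=0.9$, $0.5$, $0.1$, the factor $\rho$ is about $0.050$, $0.268$, $0.627$. The corresponding values of $(1-\theta)/\theta$ are $0.111$, $1$, $9$. If the solver is the single proximal gradient step of section 1, then $\rho=(\sqrt{m_2}-\sqrt{m_1})/(\sqrt{m_2}+\sqrt{m_1})$. This is also the rate of optimally tuned Peaceman–Rachford splitting [5].

The argument improves on the unit step even without rescaling. If $v$ and $r$ satisfy (4), then $d=v$ and $d'=v-H^{-1}r$ satisfy $\|d-d'\|_x\le\rho_1\|d+d'\|_x$ with $\rho_1=(1-\theta)/(1+\theta)$. So (15) holds with $\rho_1$ in place of $\rho$. The point $x+(1-\rho_1^2)(v-H^{-1}r/2)$ then satisfies (17) with $\rho_1$ in place of $\rho^K$.

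By increasing $K$ from one iteration to the next, we keep the number of Hessian evaluations doubly logarithmic.

**Theorem 3** *Suppose $f(x)-f^\star\le10^{-4}$ and $\delta\in(0,1/4]$. A point with optimality gap at most $\delta$ can be computed from $x$ with $O(\log\log(1/\delta))$ Hessian evaluations and at most*
$$\frac{\log(1/\delta)}{2\log(1/\rho)}+O\Big(\frac{\log\log(1/\delta)}{\sqrt\theta}\Big)$$
*calls.*

*Proof* We may assume $\delta<10^{-4}$. By (11) and (12), $\|x-x^\star\|_{x^\star}\le1/48$. Choose $J\ge1$ and $a_0\in(1/4,1/2]$ so that the numbers $a_j=a_0^{2^j}$ satisfy $a_J=6\sqrt\delta$. Then $J\le\log_2\log_2(1/\delta)$.

For $j=0,\ldots,J-1$, run algorithm 2.1 with the smallest $K\ge1$ such that $\rho^K\le a_j/2$, and replace $x$ by $z_K$. If $12\nu\le a_j$ before this update, then by (17) the new distance satisfies $12\nu\le a_j^2/2+a_j^2/2=a_{j+1}$. So $\nu\le\sqrt\delta/2$ after $J$ updates.

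Now compute an accurate step $v$. By (18), $\|v\|_x\le\sqrt\delta$, and lemma 2(b) gives $f(x+v)-f^\star\le\delta$. The number of calls is at most
$$K_0+J+\sum_{j<J}\frac{\log(2/a_j)}{\log(1/\rho)}\le K_0+J+\frac{J\log2+\log(1/a_J)}{\log(1/\rho)},$$
and $\log(1/a_J)\le\frac12\log(1/\delta)$. □

## 4 Proximal Newton method with path following

To reach the region of theorem 3 we follow the minimizers of
$$F_s(x)=(1-e^{-s})f(x)+e^{-s}B(x,x^\circ),\qquad x\in\operatorname{dom}f,\quad s\ge0 .$$
For $h=0$ this is the path used in [4]. The point $x^\circ$ minimizes $F_0$.

For $s>0$, the function $F_s$ is the sum of $g$, an affine function, and $(1-e^{-s})h$. It is closed, and coercive by (10), so it has a minimizer. A subproblem for $F_s$ becomes a call of the form (5) after division by $1-e^{-s}$. Thus section 2 applies to $F_s$. We will use the identity
$$F_{s+\gamma}=e^{-\gamma}F_s+(1-e^{-\gamma})f.\tag{19}$$

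Fix $\beta=0.01$.

**Algorithm 4.1.** *Centering.*

Input: A function $F$, equal to $f$ or to some $F_s$ with $s>0$, and a point $x\in\operatorname{dom}f$.

Repeat at most eight times:

1. Compute an accurate step $v$ for $F$ at $x$.
2. If $\|v\|_x\le\beta$, report success and return $x+v$.
3. Otherwise take the damped step of lemma 2(a).

Report failure if no point was returned.

By lemma 2, a successful run does not increase $F$, and it returns a point with value at most $\min F+\beta^2$. A run can fail only if its input satisfies
$$F(x)-\min F\ge8\,\omega(0.9\beta)>3\beta^2.\tag{20}$$

**Algorithm 4.2.** *Proximal Newton algorithm with path following.*

Input: $x^\circ\in\operatorname{dom}f$ and $\delta\in(0,1/4]$. Set $x=x^\circ$, $s=0$, $\gamma=1$.

Repeat:

1. Run algorithm 4.1 for $f$ from $x$. If it succeeds, apply the method of theorem 3 to its output and stop.
2. Run algorithm 4.1 for $F_{s+\gamma}$ from $x$. If it succeeds, replace $x$ by its output, set $s:=s+\gamma$, and then set $\gamma:=\min\{2\gamma,1\}$. Otherwise set $\gamma:=\gamma/2$.

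The iterates of failed runs are discarded. A doubling and halving rule of this type appears in [4]. Bounding the work of centering by a difference of function values is standard for barrier methods [2, section 11.5].

**Theorem 4 (Global complexity)** *For every $\theta\in(0,1]$, algorithm 4.2 returns a point with optimality gap at most $\delta$. The number of calls is bounded by (7), and the number of Hessian evaluations is $O(\sqrt{(1+\Delta)L}+\log\log(1/\delta))$.*

*Proof* A pass through the loop uses at most 16 accurate steps. By theorem 3, it suffices to show that there are $O(\sqrt{(1+\Delta)L})$ passes.

*Invariants.* At the start of each pass,
$$F_s(x)\le\min F_s+\beta^2,\qquad F_s(x)\le F_s(x^\circ),\qquad f(x)\le f(x^\circ).\tag{21}$$
This holds initially. Suppose step 2 succeeds with output $x'$. The first inequality then holds for $x'$ and $s+\gamma$. By (19) and (21), $F_{s+\gamma}(x')\le F_{s+\gamma}(x)\le F_{s+\gamma}(x^\circ)$. Since $B(x',x^\circ)\ge0$, this also implies $f(x')\le f(x^\circ)$.

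Comparison with $x^\star$ in (21) gives $(1-e^{-s})(f(x)-f^\star)\le e^{-s}D+\beta^2$. If $s\ge\bar s=\log(2+2D/\beta^2)$, then $f(x)-f^\star\le3\beta^2$, and step 1 succeeds by (20). So step 2 is executed only when $s<\bar s$.

*A consequence of failure.* Let $\chi(s)$ be the value of $f$ at the minimizer of $F_s$, with $\chi(s)=f(x^\circ)$ for $s\le0$. Comparing a point $y$ with the minimizer of $F_s$ in (19) shows that, for $s\ge0$,
$$(1-e^{-\gamma})(f(y)-\chi(s))\le F_{s+\gamma}(y)-\min F_{s+\gamma}.\tag{22}$$
In particular, $\chi$ is nonincreasing. Comparison with $x^\star$ gives $\chi(s)-f^\star\le D/(e^s-1)$ for $s>0$.

The current iterate satisfies $(1-e^{-\gamma})(f(x)-\chi(s-\gamma))\le\beta^2$. For $s\ge\gamma$ this follows from (21) and (22), and for $s<\gamma$ from $f(x)\le f(x^\circ)$. If step 2 fails, then (19), (20), and (21) give
$$3\beta^2<\beta^2+(1-e^{-\gamma})\big(f(x)-\chi(s+\gamma)\big)\le2\beta^2+\gamma\big(\chi(s-\gamma)-\chi(s+\gamma)\big).$$
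So $\chi$ decreases by more than $\beta^2/\gamma$ on $[s-\gamma,s+\gamma]$.

*Number of failures.* Consider the failures of step 2 with $s\in[a,a+\ell)$, where $\ell\ge1$, and put $G=\chi(a-1)-f^\star$. Between two failures with the same $\gamma$ there is a success with increment $\gamma/2$. Their values of $s$ therefore differ by at least $\gamma/2$, and there are at most $3\ell/\gamma$ failures with this $\gamma$.

Taking every fourth one splits the intervals $[s-\gamma,s+\gamma]$ into four families of nonoverlapping intervals in $[a-1,\infty)$. So the number is also at most $4\gamma G/\beta^2$. Summing over $\gamma=1,\frac12,\frac14,\ldots$ gives two geometric series, and the number of failures is at most
$$\sum_\gamma\min\Big\{\frac{3\ell}\gamma,\ \frac{4\gamma G}{\beta^2}\Big\}\le\frac{14}{\beta}\sqrt{\ell G}.$$
On $[0,L+2)$ we have $G=\Delta$. On $[L+2+i,L+3+i)$, for $i=0,1,\ldots$, we have $G\le De^{-L-i}\le(1+\Delta)e^{-i}$. The total number of failures is thus $O(\sqrt{(1+\Delta)L})$.

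*Number of successes.* A success with $\gamma<1$ doubles $\gamma$, so there are no more of these than failures. The number of successes with $\gamma=1$ is at most $\bar s+1\le L+\log(1+\Delta)+O(1)$. By lemma 1, this is $O(\sqrt{(1+\Delta)L})$. □

## 5 Lower bounds

In this section a *method* is a deterministic procedure that knows $g$, $x^\circ$, and $\theta$. It makes at most $K$ calls and at most $K'$ evaluations of $h$, and then outputs a point $\hat x$. No other restriction is placed on its computations. The number $K'$ affects only the dimension of the examples. By adding dummy calls we can increase the number of calls to any convenient value.

In all examples, $h$ is the indicator function of an affine set $x^\circ+U$. The condition $w\in\partial h(y)$ then means $y\in x^\circ+U$ and $w\perp U$. For a given method, we construct the subspace $U$ together with answers that satisfy (5).

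### 5.1 A resisting solver

The variable consists of blocks $x^i=(x^i_0,\bar x^i)\in\mathbf R\times\mathbf R^d$, with one additional scalar in section 5.4. We call $x_0^i$ the *axial* coordinate of block $i$. A vector is *transverse* in block $i$ if its nonzero entries all belong to $\bar x^i$. Every block of $x^\circ$ equals $\mathbf e=(1,0)$.

On a block we use the Lorentz form $[x,y]=x^TQy$, where $Q=\operatorname{diag}(1,-I)$. The function $-\log[x,x]$ is self-concordant on the cone $x_0>\|\bar x\|$ (see [11]). Its Hessian is
$$4Qxx^TQ/[x,x]^2-2Q/[x,x].$$
It follows that each $g$ used below has the following property: *$\nabla^2g(x)$ acts as a multiple of the identity on the transverse vectors of any one block that are orthogonal to $x$.*

A transverse unit vector is *fresh* if it is orthogonal to all vectors submitted by the method so far, and to the fresh vectors chosen for earlier calls. The submitted vectors are the $x$, $z$, $c$ of the calls, the evaluation points, and the output. Fresh vectors exist if $d$ is large enough in terms of the number of calls and $K'$.

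The solver maintains a subspace $V$, initially $\{0\}$, and a vector $b$. Both are formed from earlier fresh vectors and from vectors without transverse entries. The invariant is that all answers given so far satisfy
$$y\in x^\circ+V,\qquad w\perp V,\qquad w\perp b.\tag{23}$$
Given a call $(M,z,c)$, let $y(t)$ minimize $c^Ty+\frac12(y-z)^TM(y-z)$ over $x^\circ+tb+V$, and put
$$w(t)=-c-M(y(t)-z),\qquad s(t)=w(t)^Tb .$$
These are affine functions of $t\in\mathbf R$, and $w(t)\perp V$.

**Lemma 3** *Suppose (23) holds. Let $\sigma\in[\lambda,1]$, and let $p,q$ be fresh vectors in one block with $p^Tq=-\sigma$. For a suitable $t$, the pair*
$$y=y(t)+\frac{t}{\sqrt\sigma}\,p,\qquad w=w(t)+\frac{s(t)}{\sqrt\sigma}\,q$$
*satisfies the inequality in (5). After this answer, (23) holds for*
$$V^+=V+\operatorname{span}\{b+p/\sqrt\sigma\}$$
*and for any multiple $b^+$ of $b+u$, where $u\in\operatorname{span}\{p,q\}$ and $q^Tu=-\sqrt\sigma$.*

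*Proof* There is a $\mu>0$ with $Mp=\mu p$ and $Mq=\mu q$. The vectors $p,q$ are orthogonal to $V$, $b$, $c$, and $y(t)-z$, and hence to $w(t)$. The same reasoning shows that they are orthogonal to all earlier answers $w$.

The optimal value of the problem defining $y(t)$ is convex in $t$, with derivative $-s(t)$. So $s$ is affine and nonincreasing, and the equation $s(t)=\sigma\mu t$ has a solution. For this $t$, the residual is
$$r=c+M(y-z)+w=\frac{\mu t}{\sqrt\sigma}(p+\sigma q).$$
Since $\|p+\sigma q\|^2=1-\sigma^2\le(1-\theta)^2$,
$$r^TM^{-1}r\le(1-\theta)^2\frac{\mu t^2}{\sigma}\le(1-\theta)^2(y-z)^TM(y-z).$$
The last step uses $p^TM(y(t)-z)=0$.

The new $y$ is in $x^\circ+V^+$. The new $w$ is orthogonal to $V$, and $w^T(b+u)=s(t)(1+q^Tu/\sqrt\sigma)=0$. Earlier answers are orthogonal to both $b$ and $u$. The choice $u=p/\sqrt\sigma$ shows that all answers are orthogonal to $V^+$. □

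The final subspace $U$ will be the last $V$, possibly enlarged by one vector $b+\tau p$, with $p$ fresh and $\tau\ne0$. By (23), all answers then satisfy $w\in\partial h(y)$.

A submitted point $x'$ lies in $x^\circ+U$ only if it lies in $x^\circ+V$ at the time of submission. To see this, expand $x'-x^\circ$ in the generators of $U$, and consider the last generator with a nonzero coefficient. If it was added after the submission, its fresh vector $p$ is orthogonal to $x'-x^\circ$ and to all earlier generators, but not to this generator. That is impossible.

We can therefore answer an evaluation with $0$ if $x'\in x^\circ+V$, and with $\infty$ otherwise. Likewise, either $f(\hat x)=\infty$ or $\hat x\in x^\circ+V$, with $V$ as it was at the time of the output.

### 5.2 Quadratic functions

The first example shows that the factor $\rho$ in theorem 2, and the coefficient of $\log(1/\delta)$ in (7), cannot be reduced in a bound that holds in all dimensions.

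**Theorem 5** *Let $\theta\in(0,1)$ and $g(x)=\|x\|^2/2$, on one block with $d$ sufficiently large. For every method there are a subspace $U$ and valid answers such that $\Delta=D=1/4$ and*
$$f(\hat x)-f^\star\ge\rho^{2K}/4,\qquad\|\hat x-x^\star\|\ge\rho^K/2 .$$

*Proof* Start with $b=\mathbf e$. Answer each call by lemma 3 with $\sigma=\lambda$, and set
$$b^+=\rho\Big(b-\frac{\sqrt\lambda}{1-\lambda}(p+q)\Big).$$
Using $p^Tq=-\lambda$, one checks by induction that after $k$ calls $\|b\|=1$, $b\perp V$, and $\mathbf e^Tb=\rho^k$.

After the output, let $U=V+\operatorname{span}\{b+p\}$ with $p$ fresh. Then $x^\star=\mathbf e-\Pi_U\mathbf e$, where $\Pi_U$ is the orthogonal projection on $U$. The generators of $U$ are orthogonal, so
$$\|\Pi_U\mathbf e\|^2=\frac\lambda{1+\lambda}\sum_{k<K}\rho^{2k}+\frac{\rho^{2K}}2=\frac12 .$$
Hence $\Delta=D=1/4$. The distance bound follows from $p^T\hat x=0$ and $p^Tx^\star=-\rho^K/2$. If $\hat x\in\mathbf e+V$, then $f(\hat x)-f^\star\ge\frac12\|\Pi_U\mathbf e-\Pi_V\mathbf e\|^2=\rho^{2K}/4$. □

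### 5.3 One second-order cone

We now replace the Euclidean inner product by the Lorentz form. The solver can then limit the decrease of $f$ to a fixed amount per call, however large the gap is.

**Theorem 6** *Let $\theta\in(0,1)$, $\Gamma>2K\log(1/\rho)$, and $g(x)=-\log[x,x]$, on one block with $d$ sufficiently large. For every method there are a subspace $U$ and valid answers such that $\Delta=\Gamma$ and*
$$f(\hat x)-f^\star\ge\Gamma-2K\log(1/\rho).$$

*Proof* Start with $b=\mathbf e$. Answer each call by lemma 3 with $\sigma=\lambda$, and set
$$b^+=\frac1\rho\Big(b+\frac{\sqrt\lambda}{1+\lambda}(p-q)\Big).\tag{24}$$
We have $p^T(p-q)=1+\lambda$ and $\|p-q\|^2=2(1+\lambda)$. So $[b,b]=1$ implies $[b^+,b^+]=1$ and $[b^+,b+p/\sqrt\lambda]=0$. By induction, after $k$ calls,
$$[b,b]=1,\qquad[b,v]=0\ \text{ for all }v\in V,\qquad[b,\mathbf e]=b_0=\rho^{-k}.\tag{25}$$
The Lorentz form is negative definite on the Lorentz-orthogonal complement of $b$. Hence $[x,x]\le[x,b]^2$ for all $x$, and the maximum $\phi_0$ of $[x,x]$ on $\mathbf e+V$ is attained and lies in $[1,\rho^{-2K}]$. It follows that $f(\hat x)\ge-2K\log(1/\rho)$.

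After the output, let $U=V+\operatorname{span}\{b+\tau p\}$ with $p$ fresh and $\tau>1$. For $x=\mathbf e+v+t(b+\tau p)$ with $v\in V$,
$$[x,x]=[\mathbf e+v,\mathbf e+v]+2t\rho^{-K}-t^2(\tau^2-1).$$
The maximum over $v$ and $t$ is $\phi_0+\rho^{-2K}/(\tau^2-1)$, and we can choose $\tau$ so that it equals $\exp\Gamma$. The maximizer $x^\star$ is Lorentz-orthogonal to $U$, so $x^\star_0=[x^\star,\mathbf e]=[x^\star,x^\star]>0$. Thus $x^\star\in\operatorname{dom}g$ and $f^\star=-\Gamma$. Since $f(\mathbf e)=0$, the theorem follows. □

### 5.4 A chain of second-order cones

The preceding example gives no useful control of $D$. To obtain a lower bound when $D$ is comparable to $\Delta$, we link about $\sqrt\Gamma$ cones in a chain. Each cone holds up the method for about $\theta^{-1/2}$ calls. The next cone is hidden in a large pool of identical ones, which prevents the method from working on several links at once.

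**Theorem 7** *Let $\theta\in(0,1]$, $\Gamma\ge1000$, and $K\le\sqrt{\Gamma/\theta}/200$. There is a self-concordant function $g$, depending only on $\theta$, $\Gamma$, and $K'$, with the following property. For every method there are a subspace $U$ and valid answers such that*
$$\Delta+D\le\Gamma,\qquad f(\hat x)-f^\star\ge\Gamma/200 .$$

*Proof* *Parameters.* Let $J=\lfloor\sqrt{\Gamma/1000}\rfloor$ and $T=10J$. Let $k\ge0$ be the largest integer with $\rho^k\ge1/2$, and put $\kappa=1/\rho^k\in[1,2]$.

We claim that $k+1\ge1/(3\sqrt\theta)$. This is clear for $\theta\ge1/9$. For smaller $\theta$ it follows from $(k+1)\log(1/\rho)>\log2$ and $\log(1/\rho)\le\lambda/(1-\lambda^2)\le2\sqrt\theta$. Since $J^2\ge\Gamma/4000$, we obtain $K\le J(k+1)$.

Put $N=T(k+1)+1$ and $m=N(1+4T^2)$. The variable consists of a scalar $\xi$ and $T$ pools of $m$ blocks each. Define
$$g(x)=\frac{\xi^2}2-5T\xi+\sum_i\varphi(x^i),\qquad\varphi(y)=2(y_0-1)-\log[y,y].$$
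The function $\varphi$ has bounded sublevel sets and attains its minimum value $0$ at $\mathbf e$. The starting point has $\xi=0$. So $f(x^\circ)=0$, and $f$ has a minimizer for every $U$.

*The answers.* Initially $b$ is the unit vector of the coordinate $\xi$. There are $T$ stages of $k+1$ calls each. With dummy calls, we arrange that the method gives its output at the end of stage $J$. All calls in later stages are dummy calls.

Consider the first call of stage $j$. Take the earlier answers $w$ and the vectors $w(0)$, $w(1)$ of this call, and restrict them to the $m$ axial coordinates of pool $j$. This gives at most $N$ vectors in $\mathbf R^m$. Let $\Pi$ be the projection on their orthogonal complement. Its trace is at least $m-N$, so $\Pi_{ii}\ge1-N/m$ for some index $i=i_j$. Let $a_j$ be column $i$ of $\Pi$ divided by $\Pi_{ii}$. Then $\|a_j\|^2=1/\Pi_{ii}$, and
$$(a_j)_{i_j}=1,\qquad\sum_{l\ne i_j}(a_j)_l^2\le\frac N{m-N}=\frac1{4T^2}.\tag{26}$$
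We regard $a_j$ as a vector of the full space, with all other entries zero.

Answer the call by lemma 3 in block $i_j$, with $\sigma=1$, a fresh vector $p=p_j$, and $q=-p_j$. This adds the generator $b+p_j$ to $V$. Then set $b:=a_j$. The vector $a_j$ is orthogonal to the earlier answers, to every $w(t)$, and to $p_j$, so (23) is preserved.

Answer the other $k$ calls of the stage in block $i_j$, with $\sigma=\lambda$ and the update (24). After stage $T$, let $U=V$.

*The feasible set.* Let $b_j$ be block $i_j$ of the vector $b$ at the end of stage $j$. For $x\in x^\circ+U$, let $t_{j-1}$ be the coefficient in $x-x^\circ$ of the first generator of stage $j$, and put $t_T=0$. Then $\xi=t_0$, and
$$x^{i_j}=\mathbf e+t_{j-1}p_j+v_j+t_jb_j,$$
where $v_j$ is the contribution of the other $k$ generators of stage $j$.

Within block $i_j$, these $k$ calls repeat the construction of theorem 6. By (25) and freshness,
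$$[b_j,b_j]=1,\qquad[b_j,\mathbf e]=\kappa,\qquad[b_j,v_j]=[p_j,v_j]=[p_j,b_j]=0 .$$
So $b_j+p_j$ lies in the closed second-order cone. If $x\in\operatorname{dom}f$, then
$$0\le[x^{i_j},b_j+p_j]=\kappa+t_j-t_{j-1},$$
and therefore $t_{j-1}\le t_j+2$ for $j=1,\ldots,T$.

This has two consequences. First, $\xi\le2T$ on $\operatorname{dom}f$. Hence
$$\Delta+D=\nabla g(x^\circ)^T(x^\circ-x^\star)=5T\xi^\star\le10T^2\le\Gamma .$$
Second, if $f(\hat x)<\infty$, then $\hat x$ involves only generators of the first $J$ stages. So $t_J=0$ and $\hat\xi\le2J$, which gives
$$f(\hat x)\ge-10TJ=-T^2 .$$

*The optimal value.* Consider the point of $x^\circ+U$ with $t_j=(T-j)/2$ and all other coefficients zero. Its block $i_j$ has axial coordinate $1+\kappa t_j$, and
$$[x^{i_j},x^{i_j}]=1+2\kappa t_j+t_j^2-(t_j+\tfrac12)^2\ge\tfrac34 .$$
Hence $\varphi(x^{i_j})\le4t_j+0.3$.

The other blocks of pool $j$ are $(1+u_l,0)$ with $u_l=\kappa t_j(a_j)_l$, and $\sum_lu_l^2\le1/4$ by (26). Since $\varphi(1+u,0)=2(u-\log(1+u))\le2u^2$ for $|u|\le1/2$, these blocks contribute at most $1/2$. Summing over the pools,
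$$\sum_i\varphi(x^i)\le T(T-1)+0.8T\le T^2 .$$
With $\xi=T/2$, this gives $f^\star\le T^2/8-5T^2/2+T^2=-11T^2/8$. We conclude that $f(\hat x)-f^\star\ge3T^2/8\ge\Gamma/200$. □

### 5.5 Optimal complexity

Let $N_1$ be the smallest $K$ for which some deterministic method guarantees $f(\hat x)-f^\star\le\delta$ on all problems with $\Delta\le\Gamma$. The guarantee must hold in all dimensions and for all answers that satisfy (5). The number of evaluations of $h$ may be any number that does not depend on the dimension. Define $N_2$ in the same way for the problems with $\Delta+D\le\Gamma$.

**Theorem 8** *For $\theta\in(0,0.9]$, $\Gamma\ge1000$, and $\delta\in(0,1/16]$,*
$$N_1=\Theta\Big(\frac{\Gamma+\log(1/\delta)}{\sqrt\theta}\Big),\qquad N_2=\Theta\Big(\frac{\sqrt\Gamma+\log(1/\delta)}{\sqrt\theta}\Big),$$
*with absolute constants. Algorithm 4.2 attains both orders.*

*Proof* The upper bounds follow from theorem 4, lemma 1, and $\log(1/\rho)\ge\sqrt\theta$.

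For the lower bounds, note that $(\operatorname{artanh}\lambda)/\lambda$ is increasing in $\lambda$, and less than $3.1$ at $\theta=0.9$. Since $\lambda\le\sqrt{2\theta}$, we have $\log(1/\rho)\le5\sqrt\theta$. The problem of theorem 5 belongs to both classes, so
$$\min\{N_1,N_2\}\ge\frac{\log(1/(4\delta))}{2\log(1/\rho)}\ge\frac{\log(1/\delta)}{20\sqrt\theta}.$$
Theorem 6 gives $N_1\ge(\Gamma-\delta)/(10\sqrt\theta)$, and theorem 7 gives $N_2>\sqrt{\Gamma/\theta}/200$. The maximum of two lower bounds is at least half their sum. □

## 6 Conclusion

The residual test of Li, Andersen, and Vandenberghe leads to global and local convergence for every $\theta>0$. The number of subproblems grows as $\theta^{-1/2}$ when they are rescaled and their answers averaged. For deterministic methods in high dimension and $\theta\le0.9$, this factor necessarily multiplies the cost of the global phase. That cost is linear in a bound on $\Delta$, and proportional to the square root of a bound on $\Delta+D$.

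The lower bounds match the term $\sqrt{(1+\Delta)L}$ in (7) at the two ends of its range. We have not proved that it is optimal for intermediate values of $L$, or that the bounds extend to randomized methods. All counts refer to subproblems, so they do not determine the value of $\theta$ that minimizes the total number of inner iterations. The constants were chosen to simplify the proofs, and the method has not been tested numerically.
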